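# THE LEARNING COST OF A STAKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster whose predictions move the outcome can learn a calibrated forecast at regret $\Theta(\log T)$. With a stake $s$ in the outcome the known cost is $\Theta(\sqrt T)$, provided the stake is fixed and the response is known up to scale. We determine the minimax regret jointly in $s$ and $T$, with and without knowledge of the response's shape. For a known shape we give a closed formula that is exact up to a factor $1+o(1)$, uniformly in the stake. Learning the level of the outcome supplies some information about its slope for free, and buying more pays only above an explicit stake of order $\ln T/\sqrt T$. For an unknown monotone response of smoothness $\beta\in[1,2)$, the minimax regret has order $\ln T+s\sqrt T+(s^{(3-\beta)/(2-\beta)}T)^{2/3}$. Every fixed stake then costs $T^{2/3}$, while honesty still costs $\ln T$. Under a curvature bound there is an explicit critical stake: the regret has order $\sqrt T$ below it, $T^{4/7}$ at it, and $T^{2/3}$ above it. All bounds match without logarithmic gaps.

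## 1 INTRODUCTION

A firm that publishes a demand forecast may also hold a position in the market it describes. It then gains by shading the forecast, and the right amount of shading depends on a response it has to learn. The main theorem of *The strategic cost of rationality* (Anonymous, Theorem 6.2; SCR below) prices this learning. With an unknown fundamental and a response known up to one coefficient, an honest forecaster pays $\Theta(\log T)$ and a forecaster with a fixed stake pays $\Theta(\sqrt T)$.

This leaves three questions. How does one cost turn into the other as the stake grows? Section 3 gives the whole curve, leading constant included. Is $\sqrt T$ the price of the stake, or does it depend on knowing the shape of the response? Section 4 shows that without the shape the price is $T^{2/3}$. What knowledge restores $\sqrt T$? Section 5 shows that a curvature bound does so exactly below a critical stake.

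In brief: *a strategic forecaster needs the slope of the response, which small deviations reveal, and the outcome in the absence of a forecast, which they reveal only if the shape is known.*

**What is classical and what is new.** The model and the uninformative direction at the strategic target come from SCR. The constant $\sigma^2$ for honest learning and the use of iterated least squares go back to Lai & Robbins (1979; 1982). Sharp $\sqrt T$ constants that balance probing against estimation have a close precedent in Gradina (2026). The $T^{2/3}$ mechanism is the revealing action of partial monitoring (Cesa-Bianchi et al., 2006). The new results are the exact regret across the transition from honest to strategic learning (Theorem 3.2), the joint rate in stake and horizon for an unknown response (Theorem 4.1), and the critical stake with its transition window (Theorem 5.1). Appendices A–C prove them in that order.

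## 2 A FORECASTER WITH A STAKE

In round $t\le T$ the learner publishes $p_t\in[0,P]$ and observes
$$y_t=\mu-\Phi(p_t)+\eta_t,\qquad \eta_t\ \text{i.i.d. }N(0,\sigma^2).$$
A *world* is a fundamental $\mu\in[\mu_{lo},\mu_{hi}]$, where $0<\mu_{lo}<\mu_{hi}\le P$, together with a nondecreasing $C^1$ response $\Phi$ with $\Phi(0)=0$. The residual is $r(p)=p+\Phi(p)-\mu$, and its root $p^*$ is the honest forecast. A learner with stake $s\in[0,\bar s]$, $\bar s<1$, and accuracy weight $\alpha=1-s$ minimises
$$V(p)=\alpha\,r(p)^2+s\,\Phi(p)^2 .$$
Let $p^S$ be a minimiser and $\Delta=V-V(p^S)$. For a class $\mathcal W$ of worlds, put
$$S_T=\sum_{t\le T}\mathbb E\,\Delta(p_t),\qquad \mathcal R_T(\mathcal W,s)=\inf_{\text{learners}}\ \sup_{\mathcal W}S_T .$$
The learner may randomise, and knows $s$, $\sigma$, $T$ and $\mathcal W$. At $s=0$, $S_T$ is the honest regret of SCR. We use the first-order condition in the form
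$$V'=2(1+\Phi')f,\qquad f:=\alpha r+s\,\Phi\,\frac{\Phi'}{1+\Phi'} .\tag{2.1}$$

The constants $c,C>0$, and those implied by $\asymp$, depend on $\sigma$, $P$, the class and the range of stakes. They never depend on $s$ or $T$. Throughout, $T$ exceeds such a constant. *How large must a stake be before it changes the cost of learning?*

## 3 SOME SLOPE INFORMATION IS FREE

**Assumption 3.1 (The scaled setting of SCR).** $\Phi=\theta\varphi$, where $\varphi\in C^2[0,P]$ is known, $\varphi(0)=0$ and $\varphi'>0$ on $(0,P]$. The pair $\vartheta=(\mu,\theta)$ lies in a compact box $B\subset(0,\infty)^2$ with nonempty interior. The stake lies in a compact set $\mathcal S\subset[0,\bar s]$. For $s\in\mathcal S$ and $\vartheta$ in a fixed neighbourhood of $B$, the minimiser $p^S$ is unique and interior, and $V''(p^S)>0$.

For a single stake this is the hypothesis of SCR. For convex $\varphi$ it holds with $\mathcal S=[0,\bar s]$, because then $f'\ge\alpha$. Table 1 defines the quantities that enter the answer.

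*Table 1: Notation for the scaled setting. Each entry depends on $(\vartheta,s)$.*

| Symbol | Definition | Meaning |
|---|---|---|
| $k(p)$ | $\Delta(p)/(\varphi(p)-\varphi(p^S))^2$ | price of slope information at $p$ |
| $k_0$ | $k(p^S):=V''(p^S)/(2\varphi'(p^S)^2)$ | price near the target |
| $k_*$, $\rho$ | $\min_p k(p)$, $k_*/k_0$ | lowest price, and its ratio to $k_0$ |
| $D$ | $\Phi\,(2+\Phi')/(1+\Phi')$ at $p^S$ | sensitivity to the slope, per unit of stake |

Define
$$\Gamma_T(\vartheta,s)=\begin{cases}\sigma^2\ln T+\dfrac{s^2D^2T}{\ln T}, & sD\sqrt T\le\sigma\sqrt\rho\,\ln T,\\[2mm] (1-\rho)\,\sigma^2\ln T+2\sigma sD\sqrt{\rho T}, & \text{otherwise.}\end{cases}$$

**Theorem 3.2 (Exact regret at every stake).** *Under Assumption 3.1, as $T\to\infty$ and uniformly in $s\in\mathcal S$:*

*(i) every learner has $\sup_BS_T\ge(1-o(1))\max_B\Gamma_T$ (Proposition A.2);*

*(ii) one learner has $S_T\le(1+o(1))\,\Gamma_T(\vartheta,s)$, uniformly in $\vartheta\in B$ (Proposition A.5).*

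*Hence $\mathcal R_T(B,s)=(1+o(1))\max_B\Gamma_T\asymp\ln T+s\sqrt T$.*

At $s=0$ the regret is $\sigma^2\ln T\,(1+o(1))$, attained in expectation without knowing the slope. For the scaled setting with a known horizon, this answers the question in Remark B.30 of SCR. At a fixed $s>0$,
$$\mathcal R_T/\sqrt T\to2\sigma s\max_B D\sqrt\rho .$$
These two cases sharpen parts (i) and (ii) of SCR's Theorem 6.2. Between them, a stake leaves the honest cost unchanged to first order if and only if $s=o(\ln T/\sqrt T)$.

The formula is the value of a purchasing problem. With $J_0=\sigma^2\ln T/k_0$,
$$\Gamma_T=\min_{J\ge J_0}\Big\{\sigma^2\ln T+k_*(J-J_0)+\frac{\sigma^2s^2D^2T}{k_0J}\Big\}.\tag{3.1}$$
Here $J$ is the dispersion of the regressors $\varphi(p_t)$, so the slope can be estimated with variance $\sigma^2/J$. Errors made while learning the level supply $J_0$, and each further unit costs $k_*$. On the first branch the learner buys nothing to leading order. *What happens when the shape $\varphi$ is not known?*

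## 4 WHEN THE SHAPE IS UNKNOWN

From now on $P>\mu_{hi}$. Fix $0\le\ell<L$, $H>0$ and $\beta\in[1,2)$. Let $\mathcal H_\beta$ consist of the worlds with
$$\ell\le\Phi'\le L,\qquad|\Phi'(p)-\Phi'(q)|\le H|p-q|^{\beta-1}.$$
With $\ell=0$, $\beta=1$ and $H=L$, this is every nondecreasing $L$-Lipschitz $C^1$ response. The minimiser of $V$ need not be unique.

**Theorem 4.1 (Three costs of a stake; Appendix B).** *Uniformly in $s\in[0,\bar s]$,*
$$\mathcal R_T(\mathcal H_\beta,s)\asymp\ln T+s\sqrt T+\big(s^{\frac{3-\beta}{2-\beta}}\,T\big)^{2/3}.$$
*In particular, $\mathcal R_T(\mathcal H_1,s)\asymp\ln T+(s^2T)^{2/3}$.*

The third term overtakes the second at $s\asymp T^{-(2-\beta)/(2\beta)}$. Its exponent in $T$ does not improve with $\beta$.

The obstacle is the fundamental. Adding $\zeta$ to both $\mu$ and $\Phi$, except near $p=0$, changes no outcome near the target. It does tilt $V$ by $2s\zeta\Phi$. The class allows $V$ to be flat on an interval of width $w\asymp s^{1/(2-\beta)}$, so ignoring the tilt costs $s\zeta wT$. Detecting it takes $\zeta^{-2}$ expensive forecasts near zero. These costs balance at $(swT)^{2/3}$. *Can a bound on curvature exclude the flat interval?*

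## 5 A CRITICAL STAKE

Fix $0<\ell<L$ and $K>\ell^2(1+\ell)$. Let $\mathcal C_K$ consist of the worlds in which $\Phi'$ is absolutely continuous, $\ell\le\Phi'\le L$, and $|\Phi\Phi''|\le K$ almost everywhere. Define
$$s_c=\frac{(1+\ell)^3}{K+(1+\ell)(1+2\ell)}\in(0,1),$$
and take $\bar s>s_c$.

**Theorem 5.1 (The transition from $\sqrt T$ to $T^{2/3}$; Appendix C).** *Uniformly in $s\in[0,\bar s]$,*
$$\mathcal R_T(\mathcal C_K,s)\asymp\begin{cases}\ln T+s\sqrt{T/(s_c-s)}, & s\le s_c-T^{-1/7},\\ T^{4/7}, & |s-s_c|\le T^{-1/7},\\ \big((s-s_c)\,T\big)^{2/3}, & s\ge s_c+T^{-1/7}.\end{cases}$$

To locate the threshold, differentiate (2.1):
$$f'=\alpha(1+\Phi')+\frac{s\,\Phi'^2}{1+\Phi'}+\frac{s\,\Phi\Phi''}{(1+\Phi')^2}.\tag{5.1}$$
In $\mathcal C_K$ this is at least $\psi(\Phi')$, where
$$\psi(x):=\alpha(1+x)+\frac{sx^2}{1+x}-\frac{sK}{(1+x)^2},\qquad \psi'\ge\alpha,\qquad \nu:=\psi(\ell)=(1+\ell)\Big(1-\frac s{s_c}\Big).$$
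Below $s_c$, therefore, $V$ grows quadratically away from its minimiser. Above $s_c$ it can be flat. At $s_c$, flatness would need minimal slope and maximal concavity together, which cannot persist on an interval. The growth is then at least cubic, and this produces the exponent $4/7$.

## 6 RELATED WORK AND LIMITS

**Performative prediction.** The framework is due to Perdomo et al. (2020), and Jagadeesan et al. (2022) study regret against the performative optimum. There the learner can evaluate its loss on the data it collects. In SCR's model the loss contains the unknown $\mu$, and this drives the new exponents in Sections 4 and 5.

**Adaptive control and pricing.** Broder & Rusmevichientong (2012) and Keskin & Zeevi (2014) separate logarithmic from square-root regret in pricing. Ziemann & Sandberg (2022) and Liu (2026) relate square-root regret in linear-quadratic control to what the optimal policy fails to reveal. Colin et al. (2022) balance probing against estimation in a surrogate model. Gradina (2026) proves a sharp $\sqrt T$ constant over all policies when only injected probes are informative. Jia (2026) finds a no-learning threshold in the radius of a shrinking parameter set. In Theorem 3.2 the parameter set is fixed, the objective varies, and the learner's own errors carry information of leading order.

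**Nonparametric bandits and partial monitoring.** Pricing with an unknown demand curve can cost $T^{2/3}$ (Kleinberg & Leighton, 2003), but smoothness lowers the exponent to $(\beta+1)/(2\beta+1)$ (Wang et al., 2021; Gong et al., 2026). Theorem 4.1 shows that strategic forecasting is strictly harder for $1<\beta<2$. Exponents between $1/2$ and $2/3$, including $4/7$, occur in other partial monitoring games (Lattimore, 2022).

**Limits.** Forecasts are scalar, noise is Gaussian and the horizon is known. Theorems 4.1 and 5.1 give orders, not leading constants. As in SCR's Assumption D.21, rationality constrains $\Phi$; the intensity $\Phi(p)/p$ need not be monotone. Part (iii) of SCR's theorem, where $\mu$ is known, is not revisited.

## REFERENCES

A. Akhavan, M. Pontil and A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. arXiv:2006.07862, 2020.

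Anonymous. The strategic cost of rationality. Manuscript under review.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research* 60, 2012.

N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research* 31, 2006.

K. Colin, H. Hjalmarsson and X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949, 2022.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

X. Gong, Z. Zhang, Z. Miao and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

I. Gradina. Information–exploration duality under identification. arXiv:2612.11287, 2026.

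M. Jagadeesan, T. Zrnic and C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.

C. Jia. Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model. *Operations Research* 62, 2014.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics* 23, 1952.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics* 7, 1979.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3, 1982.

T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

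T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.

Y. Wang, B. Chen and D. Simchi-Levi. Multimodal dynamic pricing. *Management Science* 67, 2021.

I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

# APPENDIX

## A SOME SLOPE INFORMATION IS FREE: PROOFS

Write $G=\ln T+s\sqrt T$, $x_t=\varphi(p_t)$ and $x^S=g(\vartheta)=\varphi(p^S)$. Bars denote averages over the first $t$ rounds, and $J_t=\sum_{i\le t}(x_i-\bar x_t)^2$. Let $B^+$ be $B$ with its $\mu$-range widened by $\delta_0$ on each side, where $\delta_0$ is small enough for Assumption 3.1 to apply. We have
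$$f(p;\vartheta)=\alpha(p+\theta\varphi-\mu)+s\,h(p,\theta),\qquad h=\frac{\theta^2\varphi\varphi'}{1+\theta\varphi'} .$$
At $p^S$, $f'=k_0\varphi'^2/(1+\theta\varphi')$. The implicit function theorem gives
$$a:=\partial_\mu g=\frac{\alpha\varphi'}{f'},\qquad x^S\partial_\mu g+\partial_\theta g=-sb,\qquad b:=\frac{\varphi'\,\partial_\theta h}{f'}=\frac D{k_0}.\tag{A.1}$$

The functions $a$, $b$ and $k$ are positive and jointly continuous in their arguments, including $s$. By compactness they are bounded above and away from zero, and $\Gamma_T\asymp G$. At $s=0$ we have $k_0a^2=1$, while $\ln T=o(G)$ for $s$ bounded away from zero. Hence, uniformly,
$$a^2\sigma^2\ln T=J_0+o(G).\tag{A.2}$$

### A.1 The lower bound

We need the van Trees inequality (Gill & Levit, 1995) in a direction chosen after seeing the data.

**Lemma A.1 (A data-dependent direction).** *Let the prior $\Pi$ be a product of $\cos^4$ densities on a square $U\subset B$, vanishing on its boundary. Let $v_t$ be the Bayes squared-error risk for estimating $x^S$ after $t$ rounds. For every bounded vector $d=(d_1,d_2)$ determined by those rounds,*
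$$v_t\ge\frac{\sigma^2(\mathbb E\,\partial_dg)^2}{\mathbb E\sum_{i\le t}(d_1-d_2x_i)^2+C_U},$$
*where $C_U$ depends only on $U$, $\sigma$ and the bound on $d$.*

*Proof.* Condition on the data and the learner's randomisation, so that $d$ is fixed. The posterior density $\pi$ is proportional to $\Pi\exp(-\sum_i(y_i-\mu+\theta x_i)^2/2\sigma^2)$. It is $C^2$ with compact support. Let $\hat g$ be the posterior mean of $g$. Integration by parts gives
$$\int(\hat g-g)\,\partial_d\pi=\int\pi\,\partial_dg,\qquad\int\frac{(\partial_d\pi)^2}{\pi}=-\int\pi\,\partial_d^2\ln\pi .$$
Moreover, $-\partial_d^2\ln\pi=\sigma^{-2}\sum_i(d_1-d_2x_i)^2-\partial_d^2\ln\Pi$, and the Hessian of $\ln\Pi$ is $\Pi$-integrable. Average both identities over the data and apply Cauchy–Schwarz. □

**Proposition A.2.** *Theorem 3.2(i) holds.*

*Proof.* It suffices to treat sequences along which $s$ and a maximiser of $\Gamma_T$ converge. Freeze $a,b,D,k_0,k_*$ at their limits, keeping the explicit factor $s$. This changes $\max_B\Gamma_T$ by a factor $1+o(1)$. Fix a small $\varepsilon>0$, and take a small square $U\subset B$ containing the limit world. Let $\bar S$ be the Bayes regret under $\Pi$. We may assume $\bar S\le CG$.

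**Step 1 (two prices).** Let $\tilde x$ be the projection of $x=\varphi(p)$ onto the interval $g(U)$. For small $U$ and large $T$, all $p$ and all $\vartheta\in U$ satisfy
$$\Delta(p)\ge(1-\varepsilon)\big[k_*(x-x^S)^2+(k_0-k_*)(\tilde x-x^S)^2\big].\tag{A.3}$$
To see this, choose $\delta$, independent of $U$, such that $k(p)\ge(1-\varepsilon)k_0$ when $|x-x^S|\le\delta$. In that range use $|\tilde x-x^S|\le|x-x^S|$. Outside it use $k(p)\ge(1-\varepsilon/2)k_*$, with $U$ so small that $k_0\operatorname{diam}(g(U))^2\le\varepsilon k_*\delta^2/2$.

**Step 2 (level).** Lemma A.1 with $d=(1,0)$ gives $v_t\ge(1-\varepsilon)a^2\sigma^2/(t+C_U)$. Use this for $t<\varepsilon T$, and $v_t\ge v_T$ afterwards. By (A.2),
$$\sum_{t<T}v_t\ge(1-\varepsilon)(J_0+Tv_T)-o(G).$$
This bounds both $\mathbb E\sum_t(x_t-x^S)^2$ and $\mathbb E\sum_t(\tilde x_t-x^S)^2$ from below.

**Step 3 (dispersion).** We have $\sum_t(x_t-x^S)^2=J_T+T(\bar x_T-x^S)^2$, and $\bar x_T$ is itself an estimator of $x^S$. With $J:=\max(\mathbb EJ_T,J_0)$, this and Step 2 give
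$$\mathbb E\sum_t(x_t-x^S)^2\ge(1-\varepsilon)(J+Tv_T)-o(G).$$

**Step 4 (slope).** Take $d=(\bar x_T,1)$. The sum in Lemma A.1 is then $J_T$. By (A.1), $\partial_dg=a(\vartheta)(\bar x_T-x^S)-sb(\vartheta)$. Also $\mathbb E|\bar x_T-x^S|\le C\sqrt{G/T}$, because $\bar S\le CG$. If $s\sqrt T\ge G^{3/4}$, this is $o(s)$, and we obtain
$$Tv_T\ge(1-\varepsilon)\,\sigma^2s^2b^2T/J-o(G).$$
If $s\sqrt T<G^{3/4}$, then $J\ge cG$ and $s^2T/J=o(G)$, so the same inequality is trivial.

Summing (A.3) now yields
$$\bar S\ge(1-\varepsilon)^3\big[k_0J_0+k_*(J-J_0)+k_0\sigma^2s^2b^2T/J\big]-o(G).$$
The bracket is at least $\Gamma_T$ by (3.1). Let $\varepsilon\to0$. □

### A.2 The upper bound

The least-squares slope after $t$ rounds is $\theta-N_t/J_t$, where $N_t=\sum_{i\le t}(x_i-\bar x_t)\eta_i$. Let $\hat\theta_t$ be its projection onto the interval $\{\theta':(\bar y_t+\theta'\bar x_t,\theta')\in B^+\}$, and put $\hat\vartheta_t=(\bar y_t+\hat\theta_t\bar x_t,\hat\theta_t)$. If the interval is empty, let $\hat\vartheta_t$ be the centre of $B$. Let $J_*\asymp G$ be the minimiser in (3.1).

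**Algorithm A.3** (with a small parameter $\varepsilon>0$).

1. *Pilot.* Play $0$ and $P$ for $\lceil\varepsilon G\rceil$ rounds each, and estimate $\vartheta$.
2. *Purchase.* Computing as if that estimate were true, minimise $k(q)$ subject to $|\varphi(q)-x^S|\ge\varepsilon$. Play the minimiser for $\lceil(J_*-J_0)/(\varphi(q)-x^S)^2\rceil$ rounds. Let $n$ be the number of rounds used so far.
3. *Tracking.* Play $p_{t+1}=p^S(\hat\vartheta_t)$ for $n\le t<T_1:=\lfloor T/\sqrt G\rfloor$.
4. *Commitment.* Play $p^S(\hat\vartheta_{T_1})$ in all remaining rounds.

In this subsection constants may depend on $\varepsilon$. For large $T$, $cG\le n\le CG<T_1$ and $J_n\ge cG$. Put $e_t=x_t-x^S$ and $z_t=|N_t|/J_t$.

**Lemma A.4 (One-step error).** *There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $n\le t\le T_1$ and some $\xi_t$ with $|\xi_t|\le z_t$,*
$$|e_{t+1}-a\bar\eta_t+sb\,\xi_t|\le Cz_t\min\{|x_{t+1}-\bar x_t|,|\bar e_t|\}+\omega(|\bar\eta_t|+z_t)\,(|\bar\eta_t|+sz_t).$$

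*Proof.* If $|\bar\eta_t|>\delta_0$, take $\xi_t=0$ and use that $e_{t+1}$ is bounded. Otherwise the projection interval contains $\theta$. Then $\xi_t:=\hat\theta_t-\theta$ satisfies $|\xi_t|\le z_t$, and
$$|\hat\vartheta_t-\vartheta|+|p_{t+1}-p^S|\le C(|\bar\eta_t|+z_t).\tag{A.4}$$
For every $p$,
$$f(p;\vartheta)-f(p;\hat\vartheta_t)=\alpha\big[\bar\eta_t-\xi_t(\varphi(p)-\bar x_t)\big]-s\big[h(p,\theta+\xi_t)-h(p,\theta)\big].$$
Evaluate this at $p=p_{t+1}$ and at $p=p^S$. In both cases the mean value theorem makes the left side $(\alpha/a+o(1))e_{t+1}$, uniformly as $|\bar\eta_t|+z_t\to0$. The last bracket is $(\alpha b/a+o(1))\xi_t$. This proves the claim when $|\bar\eta_t|+z_t$ is small.

Otherwise we need the claim only with a constant in place of $\omega$. For $s$ below some $s_0>0$, $f'\ge1/2$ everywhere. The left side then has magnitude at least $c|e_{t+1}|$ at both points, which suffices. For $s\ge s_0$, (A.4) suffices. □

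**Proposition A.5.** *Algorithm A.3, with $\varepsilon\to0$ slowly enough, satisfies Theorem 3.2(ii).*

*Proof.* Fix $\varepsilon$. For random variables, $O(\cdot)$ and $o(\cdot)$ are meant in every $L^j$, $j<\infty$, uniformly in $(\vartheta,s)$. By interpolation, an $O(1)$ variable that tends to zero in probability is $o(1)$.

**Step 1 (noise).** Put $M_t=\sum_{i\le t}e_i\eta_i$, $Q_t=1+\sum_{i\le t}e_i^2$ and
$$Z=\max_{t\le T}\big(|M_t|/\sqrt{Q_t}+\sqrt t\,|\bar\eta_t|\big).$$
Apply the exponential-martingale maximal inequality on each of the $O(\ln T)$ dyadic ranges of $Q_t$ and of $t$. This gives $\mathbb P(Z>u)\le C\ln T\,e^{-cu^2}$, so $\mathbb Ee^{c'Z^2}\le CG$ for some $c'>0$. Hence $Z^2=O(\ln G)$ and, by Jensen's inequality, $\exp(CZ^2/\sqrt G)=O(1)$. Since $N_t=M_t-t\bar e_t\bar\eta_t$,
$$z_t\le Z\sqrt{Q_t}/J_t.\tag{A.5}$$

The sum $\sum_{t\le T}\bar\eta_t^2$ is $O(\ln T)$ by Minkowski's inequality. Its mean is $\sigma^2\ln T+O(1)$. Its variance is $\sum_{t,u}2\sigma^4/\max(t,u)^2=O(\ln T)$. The terms with $t\le CG$ or $t\ge T_1$ total $O(\ln G)$. Therefore
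$$A:=\sum_{n\le t<T_1}\bar\eta_t^2=\sigma^2\ln T+o(G).$$

**Step 2 (stability).** Let $u_t=((x_{t+1}-\bar x_t)^2+s^2)/J_t^2$. The increments $J_{t+1}-J_t=\frac t{t+1}(x_{t+1}-\bar x_t)^2$ are bounded, so
$$\sum_{n\le t<T_1}u_t\le C/J_n+s^2T_1/J_n^2\le C/\sqrt G .$$
Lemma A.4 and (A.5) give $Q_{t+1}\le(1+CZ^2u_t)Q_t+C\bar\eta_t^2$. Iterating,
$$Q_{T_1}\le C(G+A)\exp(CZ^2/\sqrt G)=O(G).$$
By (A.5) and $|\bar\eta_t|\le Z/\sqrt n$, it follows that $\max_{n\le t\le T_1}(|\bar\eta_t|+z_t)=o(1)$. So the factor $\omega$ in Lemma A.4 is $o(1)$, and $k(p_t)=k_0+o(1)$, simultaneously over all rounds after $n$.

**Step 3 (tracking).** Lemma A.4 now gives
$$\sum_{n\le t<T_1}(e_{t+1}-a\bar\eta_t)^2\le CZ^2Q_{T_1}/\sqrt G+o(1)A=o(G).\tag{A.6}$$
By (A.2), tracking adds $J_0+o(G)$ to $Q_{T_1}$ and costs $\sigma^2\ln T+o(G)$.

**Step 4 (purchase).** The pilot estimate is uniformly consistent, and $(J_*-J_0)/G$ is equicontinuous in $\vartheta$. The purchase therefore adds $J_*-J_0+o(G)$ to $Q_{T_1}$. By uniform continuity of $k$, the first two stages cost at most
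$$k_*(J_*-J_0)+\omega_1(\varepsilon)G+o(G),$$
where $\omega_1(\varepsilon)\to0$ as $\varepsilon\to0$. Adding the pilot's deterministic contribution, $Q_{T_1}=\tilde J+o(G)$ for a deterministic $\tilde J\in[J_*,CG]$.

**Step 5 (the slope estimate).** By (A.6) and Cauchy–Schwarz,
$$\sqrt{T_1}\,|\bar e_{T_1}|\le\frac{CG}{\sqrt{T_1}}+\frac{C}{\sqrt{T_1}}\sum_{t\le T_1}|\bar\eta_t|+o(\sqrt G)=o(\sqrt G).$$
Thus $J_{T_1}=Q_{T_1}-1-T_1\bar e_{T_1}^2=\tilde J+o(G)$ and $N_{T_1}=M_{T_1}+o(\sqrt G)$. We have $\mathbb EM_{T_1}^2=\sigma^2\tilde J+o(G)$, and $M_{T_1}=O(\sqrt G)$ by the Burkholder–Davis–Gundy inequality. Since $J_{T_1}\ge cG$ on every path,
$$z_{T_1}=O(G^{-1/2}),\qquad\mathbb Ez_{T_1}^2\le\sigma^2/J_*+o(1/G).$$

**Step 6 (commitment).** Apply Lemma A.4 at $t=T_1$, using $|\bar e_{T_1}|$ in the minimum. Both $\sqrt T\,\bar\eta_{T_1}$ and $\sqrt T\,z_{T_1}\bar e_{T_1}$ are $O(G^{1/4})$, so
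$$\sqrt T\,|e_{T_1+1}|\le sb\sqrt T\,z_{T_1}+o(\sqrt G).$$
Commitment therefore costs at most $k_0\sigma^2s^2b^2T/J_*+o(G)$ in expectation.

By (3.1) the total is at most $\Gamma_T+\omega_1(\varepsilon)G+o(G)$. Since $\Gamma_T\asymp G$, a diagonal choice of $\varepsilon$ completes the proof. □

## B WHEN THE SHAPE IS UNKNOWN: PROOFS

Suppose $0\le\Phi'\le L$, and put $d_0=\min\{(1-\bar s)\mu_{lo}/(1+L),\,P-\mu_{hi}\}$. By (2.1), $f(p)\le(1+L)p-\alpha\mu$, $f>0$ on $(\mu,P]$, and $|f-\alpha r|\le Cs$. Hence $p^*,p^S\in[d_0,P-d_0]$, $f(p^S)=0$, and
$$|p^S-p^*|\le Cs,\qquad\Delta(p)\le C\big((p-p^*)^2+s^2\big),\qquad\Delta\ge c\ \text{ on }[0,d_0/4].\tag{B.1}$$

Residual stochastic approximation (RSA) sets $p_{t+1}$ to the projection of $p_t-(p_t-y_t)/t$ onto $[0,P]$. Since $r'\ge1$ and $r$ is bounded, $u_t=\mathbb E(p_t-p^*)^2$ satisfies $u_{t+1}\le(1-2/t)u_t+C/t^2$. Thus $u_t\le C/t$, as in SCR's Theorem B.13. By (B.1), RSA has regret at most $C(\ln T+s^2T)$. This gives both remaining upper bounds when $s^2T\le1$.

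### B.1 A learner for nearly flat objectives

**Definition B.1.** A world is *$(w,\kappa)$-regular* if, writing $e=p-p^S$:

(a) $|f(p)|\le C(\sqrt{\Delta(p)}+w)$ for every $p$;

(b) $e\,f(p)\ge\max\{\kappa e^2,\ c\Delta(p)\}$ whenever $|e|\ge w$.

Condition (a) implies that $\sqrt{\Delta+w^2}$ is $C$-Lipschitz. The next lemma is a standard variant of the bound of Audibert & Bubeck (2009).

**Lemma B.2 (Finitely many arms).** *Suppose each of $M$ arms returns independent nonnegative losses with a fixed mean and second moment at most $v^2$. Some algorithm has expected regret at most $3v\sqrt{MN}$ over $N$ pulls.*

*Proof.* Follow the regularised leader with regulariser $-(2/\gamma)\sum_i\sqrt{\pi_i}$ and importance-weighted losses $\hat l_i\ge0$. The regret is at most the range of the regulariser, which is at most $2\sqrt M/\gamma$, plus the sum over rounds of
$$\sum_i\Big[\hat l_i(\pi_i-\pi_i')-\frac{(\sqrt{\pi_i}-\sqrt{\pi_i'})^2}{\gamma\sqrt{\pi_i}}\Big],$$
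where $\pi,\pi'$ are consecutive distributions (Lattimore & Szepesvári, 2020, Theorem 28.5). Since $\pi_i-\pi_i'\le2\sqrt{\pi_i}(\sqrt{\pi_i}-\sqrt{\pi_i'})$, this expression is at most $\gamma\sum_i\hat l_i^2\pi_i^{3/2}$. Its mean is therefore at most $\gamma v^2\sqrt M$. Take $\gamma=1/(v\sqrt N)$. □

**Proposition B.3 (Upper bound).** *Suppose $s^2T\ge1$, $w\le Cs$, $\kappa\le C$ and $\kappa^3w^4T\ge cs^2$. One learner has $S_T\le C(\ln T+R)$ in all $(w,\kappa)$-regular worlds, where $R=(swT)^{2/3}$.*

*Proof.* Put $X=(w^4T/s^2)^{1/3}$. Then
$$X\ge c/\kappa,\qquad R=s\sqrt{TX}\ge c,\qquad Tw^2=RX,\qquad Rw^2=s^2X^2,\qquad\frac{s^2}{\kappa R}\le\frac{CR}T.\tag{B.2}$$
The learner runs four stages and stops at round $T$ wherever it is. Since $\Delta\ge0$, stopping early can only reduce the cost.

**Stage 1 (level).** Run RSA for $\lceil R/s^2\rceil$ rounds, at cost at most $C(\ln T+R)$. Let $\tilde p$ be its last iterate, clipped to $[d_0,P-d_0]$. Let $I=[\tilde p-Cs,\tilde p+Cs]\cap[d_0,P-d_0]$, with $C$ so large that $|\tilde p-p^*|\le s$ implies $p^S\in I$.

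All forecasts in Stages 3 and 4 will lie in a known interval $I^+\subset[0,P]$ that contains $\tilde p$ and has length at most $Cs$. By (B.1), their expected cost on the event $|\tilde p-p^*|>s$ is at most
$$CT\,\mathbb E(\tilde p-p^*)^2\le CTs^2/R\le CR.$$
In those stages we therefore condition on Stage 1 and assume $|\tilde p-p^*|\le s$.

**Stage 2 (fundamental).** Play $0$ for $\lceil R\rceil$ rounds, at cost at most $CR$. Let $\hat\mu$ be the mean outcome, clipped to $[\mu_{lo},\mu_{hi}]$. Then $\zeta=\hat\mu-\mu$ has $\mathbb E\zeta^2\le\sigma^2/R$.

**Queries.** A query at $p\in I^+$ plays $p$ for $m=\lceil s^{-2}\rceil$ rounds. From the mean outcome $\bar y$ it returns
$$Y(p)=(\bar y-\alpha p-s\hat\mu)^2+\alpha s\Big[(\hat\mu-p)^2-\min_{q\in I^+}(\hat\mu-q)^2\Big]\ge0 .$$
Up to a term independent of $p$, this equals $\alpha(p-\bar y)^2+s(\hat\mu-\bar y)^2$. The Gaussian variable in the first square has mean $s(p-\hat\mu)-r(p)=O(s)$ and variance at most $\sigma^2s^2$. So, given the past,
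$$\mathbb EY(p)=V(p)+2s\zeta\Phi(p)+\text{const},\qquad\mathbb EY(p)^2\le Cs^4.\tag{B.3}$$

**Stage 3 (slope).** We use a recursion of Kiefer–Wolfowitz type (Kiefer & Wolfowitz, 1952; Akhavan et al., 2020). It runs for $n=2\lceil Rs^2/w^2\rceil$ steps, from $q_1=\tilde p$. Set
$$w_j=\max(w,sj^{-1/4}),\qquad\gamma_j=\frac6{\kappa(j+2)},\qquad\delta_j=cw_j\le\min(w_j,d_0),$$
$$g_j=\frac{Y(q_j+\delta_j)-Y(q_j-\delta_j)}{2\delta_j},\qquad q_{j+1}=\operatorname{proj}_I(q_j-\gamma_jg_j).$$
Write $e_j=q_j-p^S$, $d_j=(|e_j|-2w_j)_+$ and $\Lambda_j=\Delta(q_j)\mathbf 1\{|e_j|>3w_j\}$.

*Drift.* Suppose $e_j\ge2w_j$. By (b), $V$ increases on $[q_j-\delta_j,q_j+\delta_j]$, and $f\ge\max\{\kappa e_j,c\Delta(q_j)/e_j\}$ on its right half. By (B.3), the conditional mean of $g_j$ is at least this maximum minus $Cs|\zeta|$. The case $e_j\le-2w_j$ is symmetric. Young's inequality gives, in every case,
$$\operatorname{sgn}(e_j)\,d_j\,\mathbb E[g_j\mid\text{past}]\ge\tfrac\kappa4d_j^2+c\Lambda_j-Cs^2\zeta^2/\kappa .$$

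*Recursion.* The function $(|q-p^S|-2w_j)_+^2$ has a 2-Lipschitz derivative, and projection onto $I\ni p^S$ does not increase it. With (B.2) and (B.3),
$$\mathbb E(|e_{j+1}|-2w_j)_+^2\le\frac{j-1}{j+2}\,\mathbb Ed_j^2-c\gamma_j\mathbb E\Lambda_j+\frac{C\gamma_jR}T+\frac{C\gamma_j^2s^4}{w_j^2}.$$
Shrinking the window gives
$$d_{j+1}^2\le\frac{j+2}{j+1}(|e_{j+1}|-2w_j)_+^2+4(j+2)(w_j-w_{j+1})^2 .$$
The last term vanishes unless $w_j=sj^{-1/4}$, so it is at most $Cs^4/(j^2w_j^2)$. Combine the two displays, multiply by $\kappa j(j+1)$ and telescope. For every $i\le n$ this yields
$$\sum_{i/2<j\le i}\mathbb E\Lambda_j\le\frac2i\sum_{j\le i}j\,\mathbb E\Lambda_j\le C\Big(\frac{iR}T+\frac{s^4}{\kappa w_i^2}\Big).\tag{B.4}$$

*Cost.* By (a), $\Delta(q_j\pm\delta_j)\le C(\Lambda_j+w_j^2)$. Sum (B.4) over dyadic blocks, using $w_i^2\ge s^2/\sqrt i$. The stage costs at most
$$C\big(mnR/T+\sqrt n/\kappa+mnw^2\big).$$
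By (B.2), $mn\le CR/w^2\le CT$ and $\sqrt n\le CR/X$. The cost is therefore at most $CR$.

*Output.* Draw $\iota$ uniformly from the integers in $(n/2,n]$. By (B.4) and (B.2), $\mathbb E\Lambda_\iota\le CR/T$. Also $w_\iota\le Cw$, because $n\ge X^2s^4/w^4$.

**Stage 4 (the flat interval).** Let $M=\lceil X\rceil$. Apply Lemma B.2 for $\lceil T/m\rceil$ queries to the arms $q_\iota+3w_\iota i/M$, $|i|\le M$, clipped to $[0,P]$.

If $|e_\iota|>3w_\iota$, the central arm has $\Delta=\Lambda_\iota$. Otherwise some arm is within $Cw/M$ of $p^S$. By (a), $|V'|\le Cw$ in that range, so this arm has $\Delta\le Cw^2/M$. The tilt in (B.3) varies by at most $Cs|\zeta|w$ across the arms. The stage therefore costs at most
$$C\big(s\sqrt{MT}+T\,\mathbb E\Lambda_\iota+Tw^2/M+Tsw/\sqrt R\big)\le CR.\qquad\square$$

### B.2 Two worlds that differ only near zero

The linear responses $\Phi=\theta p$, with $\theta\in[(\ell+L)/2,L]$, form a scaled setting inside both $\mathcal H_\beta$ and $\mathcal C_K$. By Theorem 3.2, both classes have
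$$\mathcal R_T\ge c(\ln T+s\sqrt T).\tag{B.5}$$
The remaining lower bounds share one construction.

**Proposition B.4 (Lower bound).** *Let $\ell>0$ and $s>0$. There is $c_0>0$ such that, for $\tau,\zeta\in(0,c_0]$,*
$$\mathcal R_T(\mathcal W,s)\ge c\min\{\zeta^{-2},\ s^2\tau\zeta T\}$$
*in each of the following cases:*

*(i) $\mathcal W=\mathcal H_\beta$ and $\tau^{2-\beta}\le c_0s^{\beta-1}$;*

*(ii) $\mathcal W=\mathcal C_K$, $s\ge s_c/2$ and $\tau\,\psi(\ell+\tau)\le c_0\zeta$.*

*Proof.* **Construction.** Let $\bar\mu=(\mu_{lo}+\mu_{hi})/2$, and let $p_0$ be the strategic forecast of the linear world $(\bar\mu,\ell p)$. Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[d_0/4,P]$. Put
$$\Theta(x)=\big(\alpha(1+x)^3+sx^2(1+x)\big)/s,$$
so that (5.1) reads $f'=s(\Theta(\Phi')+\Phi\Phi'')/(1+\Phi')^2$. In case (i) set $K=\infty$ and $c_1=1$. In case (ii) set $c_1=Ks_c/(2LP)$. Build a $C^1$ response $\Phi_1$ in four pieces:

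1. up to $p_0-s\tau/c_1$, let $\Phi_1=\ell p+\zeta\chi$;
2. from there to $p_0$, let $\Phi_1''=c_1/s$, so that the slope reaches $\ell+\tau$;
3. from $p_0$, solve $\Phi_1\Phi_1''=-\min\{K,\Theta(\Phi_1')\}$ until the slope returns to $\ell$, at $p_0+d$;
4. continue with slope $\ell$.

On the third piece $\Phi_1\asymp1$ and $-\Phi_1''\asymp1/s$, so $d\asymp s\tau$. For small $c_0$, pieces 2 and 3 lie inside $(d_0/4,P)$. Let $\gamma=s\zeta\ell/(3(1+\ell))$, and choose $\mu_1$ so that $f_1(p_0)=\gamma$. Then $\mu_1=\bar\mu+O(\tau+\zeta)$. The second world is $(\mu_1-\zeta,\ \Phi_1-\zeta\chi)$.

**Membership.** For small $c_0$, both fundamentals are admissible and all slopes lie in $[\ell,L]$. The hump in the slope has height $\tau$ and Lipschitz constant $C/s$. In case (i) the Hölder constant is thus at most $C(\zeta+\tau^{2-\beta}s^{1-\beta})\le H$. In case (ii), $|\Phi_1\Phi_1''|\le K$ on every piece. The second response is linear on piece 1. Elsewhere it is positive, smaller than $\Phi_1$, and has the same second derivative, so it obeys the same bound.

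**Separation.** On $[d_0/4,P]$, $f_1$ is nondecreasing, the two residuals agree, and $f_2\le f_1-3\gamma$ by (2.1). On the third piece, $f_1'=0$ in case (i), and $f_1'=\max\{\psi(\Phi_1'),0\}$ in case (ii). So $f_1$ rises by at most $\gamma$ there if $c_0$ is small. Consequently $f_1\ge\gamma$ on $[p_0,P]$ and $f_2\le-\gamma$ on $[d_0/4,p_0+d]$. For $p\ge d_0/4$,
$$\Delta_1(p)+\Delta_2(p)\ge2\gamma(p-p_0)_++2\gamma(p_0+d-p)_+\ge2\gamma d .$$
By (B.1), $\Delta_1+\Delta_2\ge2\gamma d$ on $[0,d_0/4]$ as well.

**Testing.** The mean outcomes agree on $[d_0/4,P]$ and differ by at most $\zeta$ elsewhere. Each forecast below $d_0/4$ costs at least $c$. By the chain rule, the laws of the two histories satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le C\zeta^2S_T^{(1)}$. If this exceeds $1/2$, then $S_T^{(1)}\ge c\zeta^{-2}$. Otherwise Pinsker's inequality gives $\int\min(d\mathbb P_1,d\mathbb P_2)\ge1/2$, and
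$$S_T^{(1)}+S_T^{(2)}\ge\gamma dT\ge cs^2\tau\zeta T.\qquad\square$$

### B.3 Proof of Theorem 4.1

**Upper bound.** Assume $s^2T\ge1$, and take $w=\max\{C_1s^{1/(2-\beta)},\ s^{1/2}T^{-1/4}\}\le Cs$. Write $u=\Phi'/(1+\Phi')$ and $e=p-p^S$. Since $f(p^S)=0$,
$$f(p)=\alpha\big[r(p)-r(p^S)\big]+s\,u(p)\big[\Phi(p)-\Phi(p^S)\big]+s\,\Phi(p^S)\big[u(p)-u(p^S)\big].$$
The sum of the first two terms has the sign of $e$ and magnitude between $\alpha|e|$ and $C|e|$. The third has magnitude at most $sLPH|e|^{\beta-1}$. For large $C_1$ this is at most $\frac\alpha2\max(|e|,w)$.

Hence $|f|\le C(|e|+w)$ everywhere, and $ef\ge\alpha e^2/2$ for $|e|\ge w$. Integrating, $\alpha(e^2-w^2)/2\le\Delta\le Ce^2$ for $|e|\ge w$. Every world in $\mathcal H_\beta$ is therefore $(w,\alpha/2)$-regular, and Proposition B.3 gives the stated bound.

**Lower bound.** If $\ell=0$, replace it by $L/2$, which only shrinks the class. Put $A=s^{(3-\beta)/(2-\beta)}T$. If $A\le1$, (B.5) suffices. Otherwise apply Proposition B.4(i) with $\tau=cs^{(\beta-1)/(2-\beta)}$ and $\zeta=c_0A^{-1/3}$. It gives $\mathcal R_T\ge cA^{2/3}$, which together with (B.5) completes the proof. □

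## C A CRITICAL STAKE: PROOFS

Write $\nu_-=\max(-\nu,0)$. In $\mathcal C_K$, (5.1) gives
$$\nu+\alpha(\Phi'-\ell)\le f'\le C\quad\text{almost everywhere}.\tag{C.1}$$

**Lemma C.1 (Growth at the threshold).** *There is $c_2>0$ such that, in every world of $\mathcal C_K$ and for all $p<q$,*
$$f(q)-f(p)\ge c_2(q-p)^2-\nu_-(q-p).$$
*Moreover, $|f|\le C\sqrt\Delta$.*

*Proof.* Put $d=q-p$, $A=\int_p^q(\Phi'-\ell)$ and $E=f(q)-f(p)+\nu_-d$. By (C.1), $E\ge\alpha A$.

Some $p'$ in the first half of $[p,q]$ has $\Phi'(p')-\ell\le2A/d$. Since $\Phi(q)\ge\Phi(p')$ and $\Phi'(q)\ge\ell$, (2.1) gives $f(q)-f(p')\ge\alpha d/2-CA/d$. Also $f(p')-f(p)\ge-\nu_-d$. Thus
$$E\ge\max\{\alpha A,\ \alpha d/2-CA/d\}.$$
If $A\ge\alpha d^2/(4C)$, the first entry is at least $cd^2$. Otherwise the second is at least $\alpha d/4\ge\alpha d^2/(4P)$. This proves the first claim.

For the second, recall that $f$ is $C$-Lipschitz and $f(0)<0<f(P)$. If $f(p)>0$, then $f\ge f(p)/2$ on an interval of length $f(p)/(2C)$ ending at $p$, and this interval lies inside $[0,P]$. Integrating $V'$ over it gives $\Delta(p)\ge cf(p)^2$. The case $f(p)<0$ is symmetric. □

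*Proof of Theorem 5.1.* Define
$$W=\begin{cases}s^{1/2}\nu^{-3/4}T^{-1/4},&\nu\ge T^{-1/7},\\ \max(|\nu|,T^{-1/7}),&\nu<T^{-1/7}.\end{cases}$$
The number $\nu$ is a fixed positive multiple of $s_c-s$, and the stated rates agree in order when $|s-s_c|\asymp T^{-1/7}$. So the theorem is equivalent to $\mathcal R_T\asymp\ln T+(sWT)^{2/3}$.

**Upper bound.** Assume $s^2T\ge1$. Then $W\le Cs$: if $s\le s_c/2$ we have $\nu\ge1/2$, and otherwise $W$ is bounded. Lemma C.1 gives condition (a) of Definition B.1. For (b), write $e=p-p^S$.

If $\nu\ge T^{-1/7}$, then $f'\ge\nu$. Hence $ef(p)\ge\nu e^2$ and $\Delta(p)\le2(1+L)\,ef(p)$. Proposition B.3 applies with $w=W$ and $\kappa=\nu$.

If $\nu<T^{-1/7}$, take $w=2W/c_2$. For $|e|\ge w$, Lemma C.1 gives
$$\operatorname{sgn}(e)f(p)\ge c_2e^2/2\ge W|e|\ge\nu_-|e| .$$
By (C.1), every $q$ between $p^S$ and $p$ has $\operatorname{sgn}(e)f(q)\le|f(p)|+\nu_-|e|\le2|f(p)|$. Thus $\Delta(p)\le4(1+L)\,ef(p)$. Proposition B.3 applies with $\kappa=W$, since $W^7T\ge1$.

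**Lower bound.** For $s<s_c/2$, (B.5) suffices. Otherwise $s\asymp1$ and $cT^{-1/4}\le W\le C$. Take $\zeta=(WT)^{-1/3}$, which tends to zero, and $\tau=c_3W$ with $c_3$ small. We have $\psi(\ell+\tau)\le\nu+C\tau$. The hypothesis of Proposition B.4(ii) holds in each regime:

- If $\nu\ge T^{-1/7}$, then $W\le\nu$ and $\nu W\le C\zeta$.
- If $|\nu|<T^{-1/7}$, then $|\nu|\le W$ and $W^2=\zeta$.
- If $\nu\le-T^{-1/7}$, then $\nu+C\tau\le0$.

Hence $\mathcal R_T\ge c(WT)^{2/3}$. Together with (B.5), this proves the theorem. □
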